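\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex plus 0.5ex minus 0.5ex}\noindent{\bf{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{note*}{Note}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\let\phi\varphi
\def\P{\operatorname{\bf P}}
\def\E{\operatorname{\bf E}}
\def\up{\overline}
\def\low{\underline}
\def\eps{\varepsilon}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\Y{{\cal Y}}
\def\R{{\cal R}}
\def\O{{\cal O}}
\def\Z{{\cal Z}}

\begin{document}
\title{\bf\Large On the Price of Learning in Reactive Environments with Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent acts in an unknown member of a known countable class of environments, in which rewards and observations may depend on the entire past. Ryabko and Hutter showed that the optimal asymptotic average reward can be attained if any $k$ wrong actions can be repaired at cost $o(k)$, and that otherwise it may be out of reach. We determine exactly what can be guaranteed without this condition. If rewards lie in $[0,1]$ and recovery from the first $k$ steps can be completed by step $\lambda k$, then the minimax loss in the lower limit of the average reward is $(\lambda^2-1)/(2\lambda^2-1)$ almost surely and $(1-\lambda^{-2})^{\lambda^2}$ in expectation. With no bound on the recovery time these losses are $1/2$ and $1/e$. The formulas follow from a complete class theorem: whatever can be guaranteed in all such classes is guaranteed by satisficing with a random aspiration level. We prove the same for every bounded Borel tail criterion, with a topological property of the criterion in the role of $\lambda$. The positive results extend to environments that have traps or are not explorable.
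\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\begin{keywords}
Reinforcement learning, asymptotic average value, recoverability, satisficing, minimax loss, non-Markov environments.
\end{keywords}

\section{Introduction}\label{secInt}

An agent that does not know its environment has to experiment, and in a reactive environment an experiment can have lasting effects. Suppose that the agent lives only once, is judged by its long-run average reward, and knows only that the environment belongs to a countable class $\C$. The best it can hope for is a \emph{self-optimizing} policy, which in each member of $\C$ does as well as an informed agent. Often there is no such policy, even though every mistake can be undone. We ask how much must then be lost, and which policies lose no more than that.

\paradot{Earlier work on reactive environments}
The closest work is that of Ryabko and Hutter \cite{RH08}. They call an environment \emph{value-stable} if, roughly, an informed agent can make up for any $k$ initial actions at a cost of $o(k)$. They prove that every countable class of value-stable environments has a self-optimizing policy, and give a class with recovery cost $k$ that has none. If recovery is possible but may be slow, they can still match the \emph{upper} limit of the optimal average reward, with no control over how far the average falls between its peaks. They close by asking what is achievable when the optimal value cannot be obtained with certainty, in expectation or under other criteria.

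Bayes-optimal policies are self-optimizing in expectation whenever the class allows it \cite{Hut02}, and expert algorithms compete with policies whose performance does not depend much on when they are started \cite{FM06}. Later work on general environments mostly compares the agent's discounted value with the best value available from the agent's own history \cite{LH11,LLOH16,CCH19}. This yields sublinear expected regret under a recoverability condition tied to a horizon of length $o(k)$ \cite{LLOH16}. We know of no general guarantee for the lower limit of the average reward when recovery takes linear time or longer. Yet this is the usual situation when the environment itself averages over the past. An opponent who uses fictitious play is an example, and the long memory of such opponents is known to slow learning down \cite{BSV23,ADY25}.

\paradot{What's new}
We measure the speed of recovery by a factor $\lambda\in[1,\infty]$: after $k$ arbitrary steps, an informed agent can earn at the full rate from step $\lambda k$ on. Value-stable environments have $\lambda=1$. For every $\lambda$ we find all guarantees on the lower limit of the average reward that can be given in every countable class, whether almost surely, with a prescribed probability, or in expectation.

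The answer is a one-parameter family of policies. The agent fixes an \emph{aspiration level} $\theta$. If the optimal value $v$ is at least $\theta$, it obtains $\theta$. Otherwise it searches forever and obtains $v/\lambda^2$. No policy has better guarantees than one that draws $\theta$ at random. The exact minimax losses follow, and they rise continuously from $0$ at $\lambda=1$ to $1/2$ (almost surely) and $1/e$ (in expectation) at $\lambda=\infty$. The loss $1/e$ is already unavoidable against fictitious play.

We then replace the average reward by an arbitrary bounded Borel function of the tail of the reward sequence. The same description holds, with $v/\lambda^2$ replaced by a quantity that depends only on the topology of the level sets of the criterion. This explains the difference between upper and lower limits found in \cite{RH08}: they are the easiest and the hardest of all criteria.

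The positive results need no assumption on the members of the class, since the benchmark can be defined in any environment. All three self-optimizingness theorems of \cite{RH08} are special cases. The policies use neither mixtures nor likelihood ratios.

\paradot{Sources of the ideas}
Satisficing and the adjustment of aspirations to experience go back to Simon \cite{Sim55}. In bandit problems satisficing has been studied as an objective in its own right \cite{RSL17,FMZ25}, whereas here it emerges as the solution of a maximization problem. For $\lambda=\infty$ the one-shot game to which we reduce learning is the pricing problem of Bergemann and Schlag \cite{BS08}, and its value $1/e$ and optimal strategy are theirs; see \cite{SZ21} for randomized stopping in search without priors. Trying candidate strategies in turn until one stops producing failure signals is the method of \cite{GJS12}, and approximating goals by closed sets is standard in gambling theory \cite{MS96}. Our lower bounds develop the example of \cite[Prop.~11]{RH08}, in which a better way of acting is unlocked at an unknown time.

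\paradot{Contents}
Section~\ref{secNot} fixes notation, and Section~\ref{secSetup} defines the speed of recovery and the guarantees we consider. Section~\ref{secMain} states the main theorems and explains them informally. Section~\ref{secNon} treats environments with traps, and Section~\ref{secEx} gives examples. The lower bounds are proved in Section~\ref{secNec}. Section~\ref{secDisc} summarizes the results and their limits. The policies are constructed in Appendix~\ref{secPr}, where the proofs are completed.

\section{Notation and Definitions}\label{secNot}

We use the framework of \cite{RH08}, with rewards rescaled to $[0,1]$.

\paradot{Strings and sets}
We write $z_{k:n}=z_k\dots z_n$ and $r_{k..n}=r_k+\dots+r_n$, and $\ell(h)$ for the length of a string $h$. Spaces of infinite sequences carry the product topology. A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is the complement of a $G_\delta$ set.

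\paradot{Agents and environments}
At step $n$ the agent takes an action $y_n\in\Y$ and receives a reward $r_n\in\R$ and an observation $o_n\in\O$. The three sets are finite and $\{0,1\}\subseteq\R\subset[0,1]$. Put $z_n=y_nr_no_n\in\Z$. Finite strings over $\Z$ are \emph{histories} and infinite ones are \emph{runs}. An \emph{environment} $\nu$ specifies the probabilities $\nu(r_no_n|z_{1:n-1}y_n)$. A history is \emph{possible} in $\nu$ if all these probabilities along it are positive. The members of a class share their alphabets, and statements about all classes range over all finite $\Y$ and $\O$.

A \emph{deterministic policy} $p$ maps histories to actions. A \emph{randomized policy} $\pi$ is a deterministic policy that depends measurably on an independent random seed; this includes policies that randomize at every step. We write $\P^\pi_\nu$ and $\E^\pi_\nu$ for the law of the run and its expectation. By $\P_\nu^p(\cdot\,|h)$ we mean the law of the run that starts with $h$ and is continued by $p$. Finally,
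\[
 A_n=\tfrac1n\,r_{1..n},\qquad \low V=\liminf_n A_n,\qquad \up V=\limsup_n A_n .
\]

\section{Setup}\label{secSetup}

As in \cite{RH08}, $\nu$ is \emph{explorable} with optimal value $V^*_\nu$ if $\up V\le V^*_\nu$ a.s.\ under every policy and $A_n\to V_\nu^*$ a.s.\ under some policy. A \emph{gauge} is a nonincreasing sequence of positive numbers $\eps(0),\eps(1),\dots$ that tends to $0$.

\begin{definition}[promises]\label{defProm}
Fix $\lambda\in[1,\infty)$ and a gauge $\eps$. An environment $\nu$ \emph{promises} the rate $q\in[0,1]$ at a history $h$ of length $k$ if $h$ is possible in $\nu$ and there is a policy $p$, called a witness, such that with $\P^p_\nu(\cdot\,|h)$-probability at least $1-\eps(k)$ the inequality
\begin{equation}\label{eqSched}
 r_{k+1..n}\;\ge\; q\,(n-\lambda k)-n\,\eps(n)
\end{equation}
holds for all $n>k$.
\end{definition}

Inequality (\ref{eqSched}) demands nothing until step $\lambda k$, and after that it demands rewards at rate $q$ up to a sublinear error. A witness for $q$ is also a witness for every smaller rate.

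\begin{definition}[$\lambda$-attainable, $\lambda$-stable]\label{defStab}
For $\lambda<\infty$, a rate $v$ is \emph{$\lambda$-attainable} in $\nu$ if, for some gauge, $\nu$ promises $v$ at every possible history. It is \emph{$\infty$-attainable} if for every possible history $h$ there is a policy $p$ with $\P^p_\nu(\low V\ge v\,|h)=1$. The supremum of the $\lambda$-attainable rates is denoted by $W_\nu(\lambda)$. An explorable environment is \emph{$\lambda$-stable} if $V_\nu^*$ is $\lambda$-attainable in it.
\end{definition}

The rate $0$ is always attainable, so $W_\nu(\lambda)$ is defined for every environment. It equals $V^*_\nu$ if $\nu$ is $\lambda$-stable. Value-stable environments are $1$-stable (Proposition~\ref{prVS}).

We shall also judge the agent by quantities other than $\low V$.

\begin{definition}[criteria]\label{defCrit}
A \emph{criterion} is a Borel function $u:\R^\infty\to[0,1]$ of the reward sequence that is unaffected by changing finitely many rewards. An environment is \emph{$u$-stable with value $v$} if $u\le v$ a.s.\ under every policy, and from every possible history some policy obtains $u=v$ with probability $1$. For $v$ in the range of $u$ put
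\[
 D_u(v)=\sup\big\{b\in[0,v]:\ \{u=v\}\subseteq H\subseteq\{u\ge b\}\text{ for some $G_\delta$ set }H\big\}.
\]
\end{definition}

The $\up V$-stable environments are the \emph{recoverable} environments of \cite{RH08}.

A guarantee will be expressed as a set of requirements. A \emph{requirement} is a triple $(v,\phi,c)$, where $v\in[0,1]$, $c$ is real, and $\phi$ is a nondecreasing right-continuous real function on $[0,1]$. A policy $\pi$ \emph{satisfies} it in $\nu$ if $\E_\nu^\pi\phi(u)\ge c$, where $u$ is the criterion under discussion. The value $v$ indicates the environments to which the requirement applies. Taking $\phi$ to be the identity gives a bound in expectation. Taking the indicator of $[t,1]$ gives a bound on the probability that $u\ge t$.

\begin{definition}[feasible requirements]\label{defFeas}
Let $D$ be a function with $0\le D(v)\le v$, called the \emph{fallback}. For $\theta\in[0,1]$ put
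\[
 g_\theta(v)=\begin{cases}\theta&\text{if }\theta\le v,\\ D(v)&\text{if }\theta>v.\end{cases}
\]
A set $\Phi$ of requirements is \emph{feasible} if there is a probability distribution $G$ on $[0,1]$ such that $\int\phi(g_\theta(v))\,dG(\theta)\ge c$ for all $(v,\phi,c)\in\Phi$.
\end{definition}

Feasibility refers to a one-shot game with no learning in it. A seller posts a price $\theta$ to a buyer with unknown valuation $v$, and receives $D(v)$ if the offer is refused.

\section{Main Results}\label{secMain}

Put
\[
 \rho_\lambda=\frac{\lambda^2-1}{2\lambda^2-1},\qquad
 \sigma_\lambda=\Big(1-\frac1{\lambda^2}\Big)^{\lambda^2},\qquad
 \rho_\infty=\frac12,\qquad\sigma_\infty=\frac1e,
\]
and read $1/\lambda^2$ as $0$ for $\lambda=\infty$.

\begin{theorem}[price of learning]\label{thPrice}
Let $1\le\lambda\le\infty$. For every countable class $\C$ there are
\begin{itemize}
\item[(i)] a deterministic policy with $\low V\ge W_\nu(\lambda)-\rho_\lambda$ a.s.\ in every $\nu\in\C$;
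\item[(ii)] a randomized policy with $\E\low V\ge W_\nu(\lambda)-\sigma_\lambda$ in every $\nu\in\C$;
\item[(iii)] a deterministic policy with $\low V\ge W_\nu(\lambda)/\lambda^2$ a.s.\ in every $\nu\in\C$.
\end{itemize}
All three constants are optimal. There is a countable class $\D_\lambda$ of $\lambda$-stable environments, with two actions, binary rewards and no observations, for which no randomized policy satisfies (i) or (ii) with a smaller constant, and none achieves $\E\low V\ge cV_\nu^*$ in all members for any $c>1/\lambda^2$.
\end{theorem}

For $\lambda=1$ nothing is lost, and we recover the main theorem of \cite{RH08}. For $\lambda=2$ the losses are $3/7$ and $81/256$. Theorem~\ref{thPrice} is obtained by solving the seller's game, and the next theorem shows that this game captures the learning problem exactly.

\begin{theorem}[satisficing is complete]\label{thMain}
Let $1\le\lambda\le\infty$, let the criterion be $\low V$, and let the fallback be $D(v)=v/\lambda^2$.
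\begin{itemize}
\item[(i)] For every countable class $\C$ there are deterministic policies $p_\theta$, depending measurably on $\theta\in[0,1]$, such that under $p_\theta$ we have $\low V\ge g_\theta(v)$ a.s.\ in every $\nu\in\C$ in which $v$ is $\lambda$-attainable.
\item[(ii)] A set $\Phi$ of requirements is feasible if and only if every countable class has a randomized policy that satisfies each $(v,\phi,c)\in\Phi$ in all members in which $v$ is $\lambda$-attainable.
\end{itemize}
\end{theorem}

Here is the idea for finite $\lambda$. The policy works in phases. In each phase it aims slightly above its current average reward, but never above $\theta$. Among the environments that promise this rate it selects one that has a small index and has rarely broken its promises. It follows the witness until the average has risen or (\ref{eqSched}) is violated.

Suppose the true environment can deliver $v<\theta$. Eventually all phases that aim at most at $v$ succeed, because only finitely many environments can ever be preferred to the true one. So failures occur only in phases that begin with an average of about $v$ or more. A phase can lower the average by at most a factor $\lambda$. Hence phases begin at about $v/\lambda$ or more, and within a phase the average stays above about $v/\lambda^2$. One factor $\lambda$ pays for a failed experiment, and the other pays for the return.

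For the converse, we build environments in which a policy that experiments forever pays both factors infinitely often. If instead it settles for some rate $\theta$, a better rate can be hidden just beyond its last experiment. Repeating this step extracts a random aspiration level from an arbitrary policy.

The case $\lambda=\infty$, $\theta=v$ of part (i) deserves mention. It says that a countable class of $\infty$-stable environments with a common optimal value always has a self-optimizing policy. Thus knowledge of the single number $V^*_\nu$ can replace every assumption on the speed and uniformity of recovery.

\paradot{Other criteria}
When the speed of recovery is unrestricted, the same description applies to every criterion.

\begin{theorem}[satisficing is complete for every criterion]\label{thCrit}
Let $u$ be a criterion, let the fallback be $D_u$, and let $v$ range over the values of $u$.
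\begin{itemize}
\item[(i)] For every countable class $\C$ there are deterministic policies $p_\theta$, depending measurably on $\theta\in[0,1]$, such that under $p_\theta$ we have $u\ge g_\theta(v)$ a.s.\ in every $\nu\in\C$ that is $u$-stable with value $v$.
\item[(ii)] A set $\Phi$ of requirements is feasible if and only if every countable class has a randomized policy that satisfies each $(v,\phi,c)\in\Phi$ in all members that are $u$-stable with value $v$.
\end{itemize}
\end{theorem}

The reason for $G_\delta$ sets is that membership in an open set can be secured in finitely many steps. An agent can therefore reach a $G_\delta$ goal in the pauses between infinitely many experiments. A dichotomy theorem of descriptive set theory shows that nothing more survives endless experimentation. We shall see that $D_{\up V}(v)=v$ and $D_{\low V}(v)=0$, which are the largest and the smallest possible fallbacks.

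\section{Non-recoverable environments}\label{secNon}

We now allow traps and drop explorability. For any environment $\nu$ and any Borel function $u:\Z^\infty\to[0,1]$ put
\[
 V_\nu(h)=\sup_p\E^p_\nu(u\,|h),\qquad
 W_\nu=\inf_{h\text{ possible}}V_\nu(h),\qquad
 V_\infty=\lim_k V_\nu(z_{1:k}).
\]
The limit exists a.s.\ under every policy, since $V_\nu(z_{1:k})$ is a bounded supermartingale. The number $W_\nu$ is the worst-case optimal value of \cite{RH08}, here defined through expectations. The random variable $V_\infty\ge W_\nu$ is the value that remains available along the actual run. It is a more demanding benchmark, because it is lowered only by the traps that the run enters.

\begin{theorem}[arbitrary environments]\label{thNon}
Let $\C$ be any countable class.
\begin{itemize}
\item[(i)] For every Borel $u:\Z^\infty\to[0,1]$ and every $\theta$ there is a deterministic policy under which, in every $\nu\in\C$, we have $u\ge\theta$ a.s.\ on the event $V_\infty>\theta$. Some deterministic policy has $u\ge V_\infty-1/2$ a.s., and some randomized policy has $\E u\ge W_\nu-1/e$, in every $\nu\in\C$.
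\item[(ii)] Let $u=\low V$ and $\lambda<\infty$. There is a deterministic policy with $\low V\ge V_\infty-\rho_\lambda$ a.s.\ in every $\nu\in\C$ that, for some gauge, promises $V_\nu(h)$ at each possible history $h$.
\item[(iii)] Let $u=\up V$. There is a deterministic policy with $\up V\ge V_\infty$ a.s.\ in every $\nu\in\C$.
\end{itemize}
\end{theorem}

For $\lambda=1$, part (ii) gives a policy that obtains all the value it has not irreversibly lost. The constants are again optimal, by Theorem~\ref{thPrice}. Against the benchmark $V_\infty$ they cannot be improved even in expectation (Proposition~\ref{prTrap}).

\section{Examples}\label{secEx}

We first relate Definition~\ref{defStab} to the recovery loss $d$ of \cite{RH08}.

\begin{proposition}[linear recovery loss$\Rightarrow$attainable]\label{prVS}
Let $\lambda<\infty$ and let $r_i^\nu\in[0,1]$ be numbers with $\frac1nr^\nu_{1..n}\to v$. Let $d$ and $\psi$ be functions with $\limsup_k d(k,\eta)/k\le(\lambda-1)v$ and $\sum_m\psi(m,\eta)<\infty$ for every $\eta>0$. Suppose that for every possible history $h$ of length $k-1$ there is a policy $p$ such that, for all $m\ge1$ and $\eta>0$,
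\[
 \P^p_\nu\big(r^\nu_{k..k+m}-r_{k..k+m}>d(k,\eta)+m\eta\ \big|\,h\big)\le\psi(m,\eta).
\]
Then $v$ is $\lambda$-attainable in $\nu$.
\end{proposition}

\begin{proof}
For $j\ge1$ choose $M_j\ge1$ with $\sum_{m\ge M_j}\psi(m,1/j)\le2^{-j}$. Choose $N_1<N_2<\dots$ so that for all $n\ge N_j$ and $k<n$,
\[
 M_j\le \frac nj,\qquad d(k+1,1/j)\le(\lambda-1)vk+\frac nj,\qquad r^\nu_{k+1..n}\ge v(n-k)-\frac nj .
\]
Let $\eps(n)=3/j$ for $N_j\le n<N_{j+1}$, and $\eps(n)=3$ for $n<N_1$. Take a possible history of length $k$. If $k<N_1$ there is nothing to prove, so let $N_i\le k<N_{i+1}$. Consider $n>k$ with $N_j\le n<N_{j+1}$. If $n-k\le M_j$, the right side of (\ref{eqSched}) with $q=v$ is negative. Otherwise the displayed bounds show that (\ref{eqSched}) fails with probability at most $\psi(n-k-1,1/j)$. The total probability of failure is at most $\sum_{j\ge i}2^{-j}\le\eps(k)$.
\end{proof}

For $\lambda=1$ the hypothesis is value-stability when $v=V_\nu^*$, and worst-case value-stability when $v$ is the worst-case optimal value. So Theorem~\ref{thPrice} contains Theorems 3 and 6(i) of \cite{RH08}, while Theorem~\ref{thNon}(iii) contains their Theorems 4 and 6(ii).

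\paradot{Opponents that learn}
Let the agent play a finite game repeatedly against an opponent who uses fictitious play, that is, who always plays a best reply to the empirical frequencies of the agent's past actions. Let the opponent's payoffs lie in $[0,1]$. Suppose that against some mixed action $x$ the reply $j$ beats all others by a margin $\gamma>0$, and that $(x,j)$ gives the agent the payoff $v$. After $k$ arbitrary steps, let the agent keep its new action counts within $O(1)$ of the proportions $x$. At step $n$ the cumulative lead of $j$ is at least $\gamma(n-k)-k-O(1)$, so the opponent plays $j$ from step $(1+1/\gamma)k+O(1)$ on. Hence $v$ is $(1+1/\gamma)$-attainable. The class $\D_\infty$ of Section~\ref{secNec} consists of such opponents, with random binary rewards for the agent.

\paradot{Between the upper and the lower limit}
The fallback can be computed for every mixture of the two criteria of \cite{RH08}.

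\begin{proposition}[mixed limits]\label{prMix}
If $u=\alpha\up V+(1-\alpha)\low V$ with $\alpha\in[0,1]$, then $D_u(v)=\alpha v$.
\end{proposition}

\begin{proof}
The $G_\delta$ set $\{\up V\ge v\}$ lies between $\{u=v\}$ and $\{u\ge\alpha v\}$. Conversely, let $K$ be the compact set of binary sequences with $r_n\le\lfloor nv\rfloor-\lfloor(n-1)v\rfloor$ for all $n$. The sequences that eventually meet this bound with equality are dense in $K$ and have $u=v$. So any $G_\delta$ set $H\supseteq\{u=v\}$ has dense intersection with $K$. So does the $G_\delta$ set $\{\low V=0\}$. By Baire's theorem the two have a common point in $K$, and there $u\le\alpha v$.
\end{proof}

Theorem~\ref{thCrit} and the calculation in the proof of Theorem~\ref{thPrice} now show that the price for this criterion is $(1-\alpha)/(2-\alpha)$ almost surely and $(1-\alpha)^{1/\alpha}$ in expectation, the latter read as $1/e$ at $\alpha=0$.

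\section{Necessity of satisficing}\label{secNec}

This section proves that the requirements which can be met in every countable class are feasible. We first isolate the argument common to all cases.

Fix a criterion $u$, a fallback $D$, values $v_1<\dots<v_m$ and $\delta>0$. A \emph{$\delta$-chain} for a randomized policy $\pi$ consists of environments $\nu_1,\dots,\nu_m$, runs $z^1,\dots,z^m$ of $\pi$ in them defined on one probability space, and events $S_1,\dots,S_m$, such that
\begin{itemize}
\item[(a)] $u(z^i)\le v_i$ a.s., and $u(z^i)\le D(v_i)+\delta$ a.s.\ outside $S_i$;
\item[(b)] for $i<m$, the event $S_i\setminus(S_{i+1}\cap\{z^{i+1}=z^i\})$ has probability at most $\delta/m$.
\end{itemize}
One should read $S_i$ as the event that the policy stops experimenting in $\nu_i$.

\begin{lemma}[chains$\Rightarrow$feasible]\label{leChain}
Let $\Phi$ be a set of requirements. Suppose that for all $v_1<\dots<v_m$ occurring in $\Phi$ and all $\delta>0$ there are a policy $\pi$ and a $\delta$-chain for it such that $\pi$ satisfies in $\nu_i$ all requirements of $\Phi$ with value $v_i$. Then $\Phi$ is feasible.
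\end{lemma}

\begin{proof}
Given a chain, let $\theta=v_i$ for the least $i$ such that $S_i$ occurs, and let $\theta=1$ if there is none. Outside an event of probability $\delta$,
\[
 u(z^j)\le g_\theta(v_j)+\delta\qquad\text{for all }j.
\]
Indeed, for $j\ge i$ property (b) gives $z^j=z^i$, and so $u(z^j)\le v_i=g_\theta(v_j)$. For $j<i$, or if there is no such $i$, we use (a) and $g_\theta(v_j)\ge D(v_j)$. Extend each $\phi$ by $\phi(t)=\phi(1)$ for $t>1$. The law $G$ of $\theta$ then satisfies, for every $(v_j,\phi,c)\in\Phi$,
\begin{equation}\label{eqChain}
 c\le\int\phi\big(g_\theta(v_j)+\delta\big)\,dG(\theta)+\delta\big(\phi(1)-\phi(0)\big).
\end{equation}

For $(v,\phi,c)\in\Phi$ and $\eta>0$, consider the set of distributions $G$ on $[0,1]$ with $\int\phi(g_\theta(v)+\eta)\,dG(\theta)\ge c-\eta$. The integrand is upper semicontinuous in $\theta$, because $D(v)\le v$ and $\phi$ is nondecreasing and right-continuous. So this set is weakly closed. By (\ref{eqChain}) with small $\delta$, any finitely many of these sets have a common member. By weak compactness some $G$ belongs to all of them. Letting $\eta\downarrow0$ shows that $\Phi$ is feasible.
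\end{proof}

\begin{proposition}[hidden improvements]\label{prLow}
Let $1\le\lambda\le\infty$, $u=\low V$ and $D(v)=v/\lambda^2$. For every countable $I\subset[0,1]$ there is a countable class of $\lambda$-stable environments that contains a $\delta$-chain with $V^*_{\nu_i}=v_i$ for every randomized policy, all $v_1<\dots<v_m$ in $I$ and all $\delta>0$.
\end{proposition}

We let $\D_\lambda$ be this class for $I=\mathbb Q\cap[0,1]$.

\begin{proof}
There are two actions $a,b$ and no observations. Environments are indexed by finite lists $(T_1,v_1),\dots,(T_m,v_m)$, with integers $0=T_1<\dots<T_m$ and $v_1<\dots<v_m$ in $I$. We shall assign to each run a \emph{depth} $\Delta\in[0,\infty]$ so that the following hold.
\begin{itemize}
\item[(1)] The environment is $\lambda$-stable with optimal value $v_m$.
\item[(2)] If $\Delta=\infty$, then $\low V\le v_m/\lambda^2$.
\item[(3)] With all random inputs held fixed, appending a pair $(T,v)$ to the list does not change any run with $\Delta<T$, nor its depth.
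\end{itemize}
Given these, let $\nu_1$ have the list $(0,v_1)$, and let $S_i$ be the event that $\Delta<\infty$ in $\nu_i$. Obtain $\nu_{i+1}$ from $\nu_i$ by appending $(T_{i+1},v_{i+1})$, where $T_{i+1}$ is so large that $T_{i+1}\le\Delta<\infty$ has probability at most $\delta/m$ in $\nu_i$. This is a $\delta$-chain.

\emph{Finite $\lambda$.} The environment is deterministic. It keeps a \emph{level} $i$, initially $1$, and a \emph{home action}, initially $a$. Step $n$ is \emph{mature} if $y_t=y_n$ for all $t$ with $n/\lambda\le t\le n$. A mature step whose action is not the home action is a \emph{probe}. At a probe at step $n$, let $j$ be the largest index with $T_j\le n$. If $j>i$, the level becomes $j$ and $y_n$ becomes the home action. After this update the reward is
\[
 r_n=\lfloor nv_i\rfloor-\lfloor(n-1)v_i\rfloor
\]
if step $n$ is mature and $y_n$ is the home action, and $r_n=0$ otherwise. Let $\Delta$ be the supremum of the times of the probes, or $0$ if there are none. Property (3) holds by induction on $n$, since the appended pair matters only at probes at times $n\ge T$.

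The level is constant on at most $m$ intervals, so every run has
\begin{equation}\label{eqCap}
 r_{1..n}\le v_mn+m .
\end{equation}
After a history of length $k\ge T_m$, play the home action forever if the level is $m$, and otherwise play the other action forever. Every step $n\ge\lambda(k+1)$ is then mature and is paid at level $m$. Hence $r_{k+1..n}\ge v_m(n-\lambda k)-\lambda-1$ for all $n>k$. With (\ref{eqCap}) this proves (1), using the gauge $\eps(n)=(\lambda+1+T_m)/\max(n,1)$, which makes promises at shorter histories vacuous.

For (2), note that the home action changes finitely often. Take a probe at a step $n$ such that $n/\lambda$ is later than the last change. The steps in $[n/\lambda,n]$ do not use the home action and earn nothing. A step $n'\in(n,\lambda n]$ that uses the home action is not mature, because $n'/\lambda\le n$. So these steps earn nothing either. By (\ref{eqCap}), $r_{1..\lfloor\lambda n\rfloor}\le v_mn/\lambda+m$. If there are infinitely many probes, this gives $\low V\le v_m/\lambda^2$.

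\emph{Infinite $\lambda$.} Let $f_n=(1+\#\{t<n:y_t=a\})/n$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Put $r_n=1$ if for some $i$ we have $2^{-T_i-1}<f_n\le2^{-T_i}$ and $\xi_n<v_i$, and put $r_n=0$ otherwise. Let $\Delta=\sup_n\log_2(1/f_n)$. If $\Delta<T$, then $f_n>2^{-T}$ for all $n$, which proves (3).

By the law of large numbers $\up V\le v_m$ a.s. From any history, play $a$ exactly when $f_n$ is below the midpoint of the $m$th interval. Then $f_n$ converges to this midpoint and $A_n\to v_m$ a.s., which proves (1). For (2), put $c=2^{-T_m-1}$. A rewarded step $t\le n$ satisfies $ct<tf_t\le nf_n$, so $A_n\le f_n/c$. If $\Delta=\infty$, then $\liminf f_n=0$ and $\low V=0$.
\end{proof}

The environments of $\D_\infty$ are indeed fictitious play opponents. Let $c_1<c_2<\dots$ be the finitely many endpoints of the intervals. Give the opponent actions $j=0,1,\dots$ with payoff $\sum_{i\le j}(f-c_i)$, suitably rescaled, against the mixed action that plays $a$ with probability $f$. The least best reply to $f_n$ is $\#\{i:c_i<f_n\}$, and it determines the agent's mean reward.

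For general criteria we need the following theorem of Kechris, Louveau and Woodin \cite[Thm.~21.22]{Kec95}. \emph{Let $A$ and $B$ be disjoint subsets of a Polish space, with $A$ analytic. If no $F_\sigma$ set contains $A$ and is disjoint from $B$, then there is a homeomorphic copy $K\subseteq A\cup B$ of the Cantor set such that $K\cap B$ is countable and dense in $K$.}

\begin{proposition}[hidden improvements for any criterion]\label{prLowU}
Let $u$ be a criterion and $D=D_u$. For all $v_1<\dots<v_m$ in the range of $u$ and all $\delta>0$ there is a countable class that contains, for every randomized policy, a $\delta$-chain in which $\nu_i$ is $u$-stable with value $v_i$.
\end{proposition}

\begin{proof}
We first choose closed sets $K_i\subseteq\R^\infty$ and countable sets $Q_i\subseteq K_i$. If $D(v_i)=v_i$, let $K_i$ consist of one sequence with $u=v_i$, and let $Q_i=\emptyset$. Otherwise put $b=\min(v_i,D(v_i)+\delta)>D(v_i)$. By the definition of $D_u$, the quoted theorem applies to $A=\{u<b\}$ and $B=\{u=v_i\}$. Let $K_i$ be the resulting Cantor set and $Q_i=K_i\cap B$. In both cases the pair $(M,N)=(K_i,Q_i)$ has the following property.
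\begin{itemize}
\item[$(*_i)$] $M$ is closed and nonempty, $u\le v_i$ on $M$, and the points with $u=v_i$ are dense in $M$. The set $N\subseteq M$ is countable and contains no isolated point of $M$, and $u\le D(v_i)+\delta$ on $M\setminus N$.
\end{itemize}

A nonempty closed set $M$ defines a deterministic environment $\nu_M$ with $\Y=\R$. The agent names the next reward and receives it if the resulting reward string is a prefix of a member of $M$. Otherwise it receives the least reward for which this is the case. Every reward sequence lies in $M$, and every member of $M$ that extends the current reward string can be obtained. So $(*_i)$ implies that $\nu_M$ is $u$-stable with value $v_i$.

Let $(M,N)$ satisfy $(*_i)$ and let $F\subseteq N$ be finite. Call a string $s$ an \emph{exit} if it is a prefix of a member of $M$, is not a prefix of a member of $F$, and is minimal with these properties. (If $F=\emptyset$, the empty string is the only exit.) Let $\tau_s$ be the map that overwrites the first $\ell(s)$ terms of a sequence with $s$. Put
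\[
 M'=F\cup\bigcup_{s\text{ exit}}\tau_s(K_{i+1}),\qquad
 N'=F\cup\bigcup_{s\text{ exit}}\tau_s(Q_{i+1}).
\]
We check $(*_{i+1})$ for this pair. The map $\tau_s$ is continuous, finite-to-one and preserves $u$. So $\tau_s(K_{i+1})$ is compact, the points with $u=v_{i+1}$ are dense in it, and it has no isolated points if $Q_{i+1}\ne\emptyset$. A limit point of $M'$ outside $F$ begins with an exit $s$ and therefore lies in $\tau_s(K_{i+1})$. So $M'$ is closed. Since $F$ is finite and its points are not isolated in $M$, every prefix of a point of $F$ extends to an exit. So each point of $F$ is a limit of other points of $M'$ with $u=v_{i+1}$. The bounds on $u$ and the countability of $N'$ are immediate.

At a prefix of a point of $F$, the sets $M$ and $M'$ allow the same next rewards. Therefore, for a fixed seed, a run in $\nu_M$ whose reward sequence lies in $F$ is also the run in $\nu_{M'}$.

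Start from $(K_1,Q_1)$ and make all possible choices of $F$ at each of the $m-1$ steps. This produces a countable class. Given a policy, construct a chain recursively: if $\nu_i=\nu_M$, let $S_i$ be the event that the reward sequence lies in $N$, and choose the finite set $F$ so that $N\setminus F$ has probability at most $\delta/m$. Then (a) and (b) hold.
\end{proof}

Next we show that randomization does not help against the benchmark of Section~\ref{secNon}.

\begin{proposition}[traps defeat randomization]\label{prTrap}
Let $1<\lambda<\infty$ and $u=\low V$. There is a countable class of environments satisfying the condition of Theorem~\ref{thNon}(ii) such that for every randomized policy and every $\delta>0$, in some member, $V_\infty-\low V\ge\rho_\lambda$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Put $v=1-\rho_\lambda$, so that $v-v/\lambda^2=\rho_\lambda$. For integers $0<T'<T$, take the environment with the list $(0,v),(T,1)$ from Proposition~\ref{prLow}, and modify it so that a probe at a time in $[T',T)$ deletes the second pair. At histories of length at least $T$, the value $V_\nu(h)$ is $v$ if the pair has been deleted and $1$ otherwise, and it is promised as before.

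Run the policy in the environment with the list $(0,v)$. Choose $T'$ and then $T$ so large that, with probability at least $1-\delta$, either there is no probe from time $T'$ on, or there are infinitely many probes and one of them falls in $[T',T)$. In both cases the modified environment produces the same run. In the first case $V_\infty=1$ and $\low V\le v$. In the second $V_\infty=v$ and $\low V\le v/\lambda^2$.
\end{proof}

The union of these classes over all integers $\lambda\ge2$ shows that the constant $1/2$ in Theorem~\ref{thNon}(i) cannot be improved in expectation either.

\begin{note*}
The lower bounds of Theorem~\ref{thPrice} cannot be proved by placing a prior on $\D_\lambda$. Given a prior, take a finite subclass that carries most of its mass, and try the members $\mu$ in order of decreasing value. Follow an optimal policy for $\mu$ until the run leaves a closed subset of $\{\low V\ge V^*_\mu\}$ whose conditional $\mu$-probability is close to $1$, skipping $\mu$ if the history is impossible in it. This makes the Bayesian loss arbitrarily small. The chain therefore has to be adapted to the policy.
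\end{note*}

\section{Discussion}\label{secDisc}

\paradot{Summary}
In the worst case over countable classes, learning without traps is equivalent to posting a price. The speed of recovery and the choice of criterion affect only the fallback, which is what the agent keeps if it searches forever. The table lists the resulting minimax losses.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llccc}
criterion & recovery & fallback & loss a.s. & expected loss\\\hline
$\low V$ & $\lambda=1$ & $v$ & $0$ & $0$\\
$\low V$ & factor $\lambda$ & $v/\lambda^2$ & $\frac{\lambda^2-1}{2\lambda^2-1}$ & $(1-\lambda^{-2})^{\lambda^2}$\\
$\low V$ & any speed & $0$ & $1/2$ & $1/e$\\
$\alpha\up V+(1-\alpha)\low V$ & any speed & $\alpha v$ & $\frac{1-\alpha}{2-\alpha}$ & $(1-\alpha)^{1/\alpha}$\\
$\up V$ & any speed & $v$ & $0$ & $0$\\
any $u$ & any speed & $D_u(v)$ & $\le1/2$ & $\le1/e$
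\end{tabular}
\end{center}

The two rows with loss $0$ correspond to the two main theorems of \cite{RH08}.

\paradot{Outlook}
The constants are worst-case values, and a particular class may admit better policies. The policies are tuned to $\lambda$. It would be useful to know which guarantees can hold for several values of $\lambda$ at once. We have kept the assumption of countability and have not considered computation.

As in \cite{RH08}, limits are taken along the single run that the agent experiences. Our lower bounds concern $\E\liminf A_n$. They do not apply to $\liminf\E A_n$, which can be larger.

\appendix
\section{Proofs of Theorems~\ref{thPrice}--\ref{thNon}}\label{secPr}

Two constructions are needed, one for finite $\lambda$ and one for unrestricted recovery. An ``arbitrary'' action always means one fixed action.

\begin{lemma}[climbing]\label{leClimb}
Fix $\lambda<\infty$, a gauge $\eps$, a level $\theta\in[0,1]$ and a countable class $\C$, and let $D(v)=v/\lambda^2$. There is a deterministic policy such that in every $\nu\in\C$, almost surely, the following holds for all $v$: if $\nu$ promises $v$ at all but finitely many prefixes of the run, then $\low V\ge g_\theta(v)$.
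\end{lemma}

\begin{proof}
Let $\C=\{\mu_1,\mu_2,\dots\}$, and give $\mu_i$ a counter with initial value $i$. Act arbitrarily until a time $k_1\ge1$ with $\eps(k_1)\le1/2$. Then run phases $j=1,2,\dots$, where phase $j$ starts at a history of length $k_j$.

\smallskip\noindent{\bf Aim.} Put $a_j=A_{k_j}$ and $q_j=\min(\theta,a_j+2/j)$.

\smallskip\noindent{\bf Select.} If no member of $\C$ promises $q_j$ at the current history, take one arbitrary action and end the phase. Otherwise select, among the members that do, one with the least counter, breaking ties by index.

\smallskip\noindent{\bf Follow.} Act according to the witness of the selected environment. After each step $n$, test (\ref{eqSched}) with $k=k_j$ and $q=q_j$. If it is violated, the phase \emph{fails} and ends, and the selected counter is increased by $1$. If it holds, and moreover
\[
 q_j<\theta,\qquad A_n\ge a_j+1/j,\qquad \eps(n)\le\eps(k_j)/2,
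\]
the phase \emph{succeeds} and ends. Otherwise it continues.

\smallskip
If phase $j$ never ends, then (\ref{eqSched}) gives $\low V\ge q_j$. Were $q_j<\theta$, we would have $q_j=a_j+2/j$ and the phase would succeed. So $\low V\ge\theta\ge g_\theta(v)$. It remains to treat runs with infinitely many phases.

\emph{The counter of the true environment $\nu$ is a.s.\ bounded.} Let stage $s\ge0$ consist of the phases that start after exactly $s$ successes. In stage $s$ we have $\eps(k_j)\le2^{-s-1}$. So a phase of this stage in which $\nu$ is selected fails with conditional probability at most $2^{-s-1}$. If it does not fail, it is the last phase of the stage. The probability that $\nu$ fails at least $t$ times in stage $s$ is therefore at most $2^{-(s+1)t}$. The sum over $s\ge0$ and $t\ge1$ is finite, so $\nu$ fails finitely often a.s.

Fix a run with infinitely many phases on which the counter of $\nu$ never exceeds some integer $c$, and let $\nu$ promise $v$ at all long prefixes. Call phase $j$ \emph{modest} if $q_j\le v$, and \emph{bold} otherwise.

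\emph{All late modest phases succeed.} At the start of a late modest phase $\nu$ promises $q_j$. So some environment is selected, and its counter is at most $c$. Only $\mu_1,\dots,\mu_c$ can have such a counter, and each can fail at most $c$ times while it does. Hence only finitely many modest phases fail.

\emph{A phase costs at most a factor $\lambda$.} Put $b_j=\min(a_j,\theta)\le q_j$ and $\eta_j=\eps(k_j)+1/k_j$. Let $k=k_j\le n<k_{j+1}$. Either $n=k$ or (\ref{eqSched}) holds at $n$. Since rewards are nonnegative,
\[
 r_{1..n}\ \ge\ b_j\big(k+\max(0,n-\lambda k)\big)-n\eps(n)\ \ge\ b_j\,\frac n\lambda-n\eps(k).
\]
The second inequality is clear for $n\le\lambda k$, and for $n>\lambda k$ it follows from $n-\lambda k\ge(n-\lambda k)/\lambda$. The last step of the phase lowers the average by at most $1/k$. Thus
\begin{equation}\label{eqDip}
 A_n\ge b_j/\lambda-\eta_j\qquad\text{for }k_j\le n\le k_{j+1}.
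\end{equation}

\emph{Conclusion.} A late modest phase gives $a_{j+1}\ge a_j+1/j$. Since $\sum1/j=\infty$ and $a_j\le1$, there are infinitely many bold phases. In particular $\theta>v$. In a bold phase $b_j>v-2/j$, so (\ref{eqDip}) gives $a_{j+1}\ge v/\lambda-2/j-\eta_j$. The modest phases that follow a late bold phase only raise the starting average. Therefore $\liminf a_j\ge v/\lambda$, and so $\liminf b_j\ge v/\lambda$. A second application of (\ref{eqDip}) gives $\low V\ge v/\lambda^2=g_\theta(v)$.
\end{proof}

For a Borel set $S$ of runs put $w_\nu(S|h)=\sup_p\P^p_\nu(S|h)$. Say that $S$ \emph{stays within reach} along a run $z$ in $\nu$ if $\liminf_kw_\nu(S|z_{1:k})>0$.

\begin{lemma}[goals within reach]\label{leGoal}
Let $\C$ be countable, let $B$ be a Borel set of runs, and let $\cal U$ be a countable family of open sets of runs. There is a deterministic policy such that in every $\nu\in\C$, almost surely, the run $z$ has two properties. If $B$ stays within reach, then $z\in B$. If $z\notin B$, then $z$ lies in every $U\in\cal U$ that stays within reach.
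\end{lemma}

\begin{proof}
A \emph{task} is a triple $(\mu,l,S)$, where $\mu\in\C$, $l\ge1$ is an integer, and $S$ is $B$ or a member of $\cal U$. List the tasks so that each appears infinitely often, and devote one phase to each entry. Let a phase for $(\mu,l,S)$ start at the history $h$. Call it \emph{active} if $h$ is possible in $\mu$ and $w_\mu(S|h)>1/l$. An inactive phase consists of one arbitrary action. In an active phase choose $p$ with $\P_\mu^p(S|h)>1/l$ and proceed as follows.
\begin{itemize}
\item For $S=B$, use inner regularity to choose a closed $K\subseteq B$ with $\P^p_\mu(K|h)>1/l$. Follow $p$ until the history has no extension in $K$. The phase \emph{hits} if it never ends, in which case $z\in K\subseteq B$.
\item For $S\in\cal U$, choose $n>\ell(h)$ such that, with $\P^p_\mu(\cdot\,|h)$-probability above $1/l$, all extensions of $z_{1:n}$ lie in $S$. This is possible because $S$ is open. Follow $p$ up to step $n$. The phase \emph{hits} if this event occurs.
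\end{itemize}
In the true environment $\nu$, an active phase for $(\nu,l,S)$ hits with conditional probability above $1/l$. So the probability that the first $t$ such phases all take place and miss is at most $(1-1/l)^t$. Almost surely, then, every task $(\nu,l,S)$ with infinitely many active phases has a hit.

Suppose that $z\notin B$. Then all phases are finite, and each task comes up infinitely often. If $S$ stays within reach, then for some $l$ the task $(\nu,l,S)$ has infinitely many active phases, so $z\in S$. For $S=B$ this is a contradiction, which proves the first property. For $S\in\cal U$ it is the second.
\end{proof}

\paradot{Common gauges}
Given gauges $\eps_1,\eps_2,\dots$, choose $n_1<n_2<\dots$ with $\eps_i(n_j)\le1/j$ for $i\le j$. Let $\eps(n)=1/j$ for $n_j\le n<n_{j+1}$, and $\eps(n)=1$ for $n<n_1$. At histories of length at least $n_i$, a promise with respect to $\eps_i$ is a promise with respect to $\eps$.

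\paradot{Measurability in $\theta$}
We use Lemma~\ref{leGoal} with $B=\{u\ge\theta\}$ and $\cal U$ independent of $\theta$. For a fixed task and history, a pair $(p,K)$ that is admissible for $\theta$ is admissible for all smaller levels, and the levels for which one exists form an interval. Fix a sequence of levels that is cofinal in this interval, with a pair for each. For a given $\theta$, use the pair of the first term that is at least $\theta$. Choose the witnesses in Lemma~\ref{leClimb} in the same way, as functions of $q$. All other decisions in the two constructions are determined by countably many Borel conditions on $\theta$. Hence the action at each history is a Borel function of $\theta$.

\paradot{Proof of Theorem~\ref{thMain}}
(i) Let $\lambda<\infty$. For each $\nu\in\C$ take a countable cofinal subset of the interval of $\lambda$-attainable rates, with a gauge for each of its members. Pass to a common gauge. Then each $\nu$ promises each of its $\lambda$-attainable rates at all sufficiently long possible histories, and Lemma~\ref{leClimb} applies.

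For $\lambda=\infty$, apply Lemma~\ref{leGoal} with $B=\{\low V\ge\theta\}$. If $v\ge\theta$ is $\infty$-attainable in $\nu$, then $w_\nu(B|h)=1$ at all possible histories, so $\low V\ge\theta$ a.s. If $v<\theta$, then $g_\theta(v)=0$.

(ii) If $\Phi$ is feasible, draw $\theta$ from $G$ and use $p_\theta$. Conversely, given $v_1<\dots<v_m$ occurring in $\Phi$, take the class of Proposition~\ref{prLow} for $I=\{v_1,\dots,v_m\}$ and a policy that satisfies the requirements in it. The class contains a $\delta$-chain for this policy for every $\delta$, so $\Phi$ is feasible by Lemma~\ref{leChain}. \qed

\paradot{Proof of Theorem~\ref{thCrit}}
(i) For each $u$-stable $\nu\in\C$, with value $v$, choose a sequence of $G_\delta$ sets that contain $\{u=v\}$ and whose intersection is contained in $\{u\ge D_u(v)\}$. Write each of them as a countable intersection of open sets. Let $\cal U$ consist of all these open sets, for all $\nu$, regarded as sets of runs. Apply Lemma~\ref{leGoal} with $B=\{u\ge\theta\}$.

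Let the true environment be $u$-stable with value $v$. If $z\in B$, then $u\ge\theta\ge g_\theta(v)$. If $v\ge\theta$, this happens a.s., because $B$ stays within reach. If $v<\theta$ and $z\notin B$, then $z$ lies in all the open sets chosen for $\nu$, because each contains $\{u=v\}$ and so stays within reach. Hence $u\ge D_u(v)=g_\theta(v)$.

(ii) Argue as for Theorem~\ref{thMain}, with Proposition~\ref{prLowU} in place of Proposition~\ref{prLow}. \qed

\paradot{Proof of Theorem~\ref{thPrice}}
For $\lambda=1$ take $\theta=1$ in Theorem~\ref{thMain}(i); optimality is trivial. Otherwise put $\kappa=1/\lambda^2<1$ and $\beta=1-\kappa$. The loss in the seller's game is
\[
 L(v,\theta)=v-g_\theta(v)=\begin{cases}v-\theta&\text{if }\theta\le v,\\ \beta v&\text{if }\theta>v.\end{cases}
\]
By Theorem~\ref{thMain}(i), a strategy for the seller gives a policy with the same guarantee for each attainable $v$, and we may let $v$ increase to $W_\nu(\lambda)$. In the other direction, suppose that some policy satisfies a set of requirements with rational values $v$ in all members of $\D_\lambda$ with $V^*_\nu=v$. By Proposition~\ref{prLow} and Lemma~\ref{leChain}, this set is feasible. So it suffices to solve the seller's game, using only rational $v$ for the lower bounds.

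(i) The level $\theta=1/(1+\beta)$ gives $L(v,\theta)\le\beta/(1+\beta)=\rho_\lambda$ for all $v$. If an almost sure bound $\rho$ is feasible, then some $\theta$ has $L(v,\theta)\le\rho$ for all rational $v$. This implies $1-\theta\le\rho$ and $\beta\theta\le\rho$, and so $\rho\ge\beta/(1+\beta)$.

(ii) Put $v_0=\beta^{\beta/\kappa}$, or $v_0=1/e$ if $\kappa=0$. Then $\beta v_0=\sigma_\lambda$. Let $\theta$ have the density $\theta^{\kappa/\beta-1}/\beta$ on $[v_0,1]$. For $v\in[v_0,1]$ its tail $S(v)=\P(\theta>v)$ is $(1-v^{\kappa/\beta})/\kappa$, or $-\ln v$ if $\kappa=0$, and $S(v_0)=1$. We have
\[
 \E L(v,\theta)=\int_0^v(1-S(t))\,dt+\beta vS(v).
\]
This equals $\beta v$ for $v\le v_0$. For $v>v_0$ its derivative is $1-\kappa S(v)-v^{\kappa/\beta}=0$. So the expected loss never exceeds $\sigma_\lambda$.

For the lower bound, let $v\in[v_0,1]$ be random with $\P(v\ge t)=J(t):=(v_0/t)^{1/\beta}$ for $t\in[v_0,1]$. This distribution has an atom at $1$. For $\theta\in[v_0,1]$,
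\[
 \E L(v,\theta)=\int_\theta^1J(t)\,dt-\beta\int_{v_0}^\theta tJ'(t)\,dt=\int_{v_0}^1J(t)\,dt=\beta v_0,
\]
where we used $-\beta tJ'(t)=J(t)$. For $\theta<v_0$ the expected loss is larger. Hence $\sup_v\int L(v,\theta)\,dG(\theta)\ge\sigma_\lambda$ for every $G$. The integral is right-continuous in $v$, so the supremum may be restricted to the rationals in $[0,1]$.

(iii) The level $\theta=1$ gives $g_\theta(v)\ge\kappa v$. For any $G$ and $v>0$ we have $\frac1v\int g_\theta(v)\,dG(\theta)\le G((0,v])+\kappa$, and the right side tends to $\kappa$ as $v\downarrow0$. \qed

\paradot{Proof of Theorem~\ref{thNon}}
(i) Apply Lemma~\ref{leGoal} with $B=\{u\ge\theta\}$. Since $u\le\theta+1_B$, we have $w_\nu(B|h)\ge V_\nu(h)-\theta$. So $B$ stays within reach on the event $V_\infty>\theta$, and there $u\ge\theta$ a.s. The choice $\theta=1/2$ gives $u\ge V_\infty-1/2$. Now let $\theta$ have the density $1/\theta$ on $[1/e,1]$. As $V_\infty\ge W_\nu$, we have $u\ge\theta$ a.s.\ whenever $\theta<W_\nu$. Hence $\E u\ge W_\nu-1/e$.

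(ii) Apply Lemma~\ref{leClimb} with a common gauge and $\theta=1-\rho_\lambda$. Every rate $v<V_\infty$ is promised at all long prefixes of the run. So $\low V\ge g_\theta(v)\ge v-\rho_\lambda$ for all such $v$.

(iii) Apply Lemma~\ref{leGoal} with $B=\emptyset$ and the open sets $U_{q,N}=\{A_n>q\text{ for some }n\ge N\}$, for rational $q\ge0$ and integers $N\ge1$. Each $U_{q,N}$ contains $\{\up V>q\}$, so $w_\nu(U_{q,N}|h)\ge V_\nu(h)-q$. Almost surely the run lies in every $U_{q,N}$ with $q<V_\infty$, and therefore $\up V\ge V_\infty$. \qed

\begin{small}
\begin{thebibliography}{LLOH16}

\bibitem[ADY25]{ADY25}
N.~Ananthakrishnan, Y.~Dagan, and K.~Yang.
Learning local Stackelberg equilibria from repeated interactions with a learning agent.
arXiv:2510.22471, 2025.

\bibitem[BS08]{BS08}
D.~Bergemann and K.~H. Schlag.
Pricing without priors.
{\em Journal of the European Economic Association}, 6:560--569, 2008.

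\bibitem[BSV23]{BSV23}
W.~Brown, J.~Schneider, and K.~Vodrahalli.
Is learning in games good for the learners?
arXiv:2305.19496, 2023.

\bibitem[CCH19]{CCH19}
M.~K. Cohen, E.~Catt, and M.~Hutter.
A strongly asymptotically optimal agent in general environments.
In {\em Proc.\ IJCAI}, 2019. arXiv:1903.01021.

\bibitem[FM06]{FM06}
D.~P. de~Farias and N.~Megiddo.
Combining expert advice in reactive environments.
{\em Journal of the ACM}, 53(5), 2006.

\bibitem[FMZ25]{FMZ25}
Q.~Feng, T.~Ma, and R.~Zhu.
Satisficing regret minimization in bandits.
In {\em Proc.\ ICLR}, 2025.

\bibitem[GJS12]{GJS12}
O.~Goldreich, B.~Juba, and M.~Sudan.
A theory of goal-oriented communication.
{\em Journal of the ACM}, 59(2), 2012.

\bibitem[Hut02]{Hut02}
M.~Hutter.
Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures.
In {\em Proc.\ COLT}, 2002. arXiv:cs/0204040.

\bibitem[Kec95]{Kec95}
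A.~S. Kechris.
{\em Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem[LH11]{LH11}
T.~Lattimore and M.~Hutter.
Asymptotically optimal agents.
In {\em Proc.\ ALT}, 2011. arXiv:1107.5537.

\bibitem[LLOH16]{LLOH16}
J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter.
Thompson sampling is asymptotically optimal in general environments.
In {\em Proc.\ UAI}, 2016. arXiv:1602.07905.

\bibitem[MS96]{MS96}
A.~P. Maitra and W.~D. Sudderth.
{\em Discrete Gambling and Stochastic Games}.
Springer, 1996.

\bibitem[RH08]{RH08}
D.~Ryabko and M.~Hutter.
On the possibility of learning in reactive environments with arbitrary dependence.
{\em Theoretical Computer Science}, 405(3):274--284, 2008. Results are numbered as in arXiv:0810.5636.

\bibitem[RSL17]{RSL17}
P.~Reverdy, V.~Srivastava, and N.~E. Leonard.
Satisficing in multi-armed bandit problems.
{\em IEEE Transactions on Automatic Control}, 62(8), 2017.

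\bibitem[Sim55]{Sim55}
H.~A. Simon.
A behavioral model of rational choice.
{\em Quarterly Journal of Economics}, 69:99--118, 1955.

\bibitem[SZ21]{SZ21}
K.~H. Schlag and A.~Zapechelnyuk.
Robust sequential search.
{\em Theoretical Economics}, 16, 2021.

\end{thebibliography}
\end{small}

\end{document}
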